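\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\Rlow}{\underline R}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Bin}{Bin}

\title{The Computational Cost of Learning Discrete Distributions\\
from Corrupted or Private Batches}
\author{Claude}
\date{Autonomous unpublished manuscript}

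\begin{document}
\maketitle

\begin{abstract}
We ask how accurately an efficient algorithm can learn a distribution on $[k]$ from batches of $m$ samples when an adversary replaces an $\eta$-fraction of the batches. The optimal error is $\Theta(\eta/\sqrt m)$, and known polynomial-time estimators lose a factor $R=\sqrt{\min\{m,\log(1/\eta)\}}$. Kamath, Majid, Moitra, Mouzakis, and Ullman showed that statistical query (SQ) algorithms must lose this factor, and predicted a similar loss for high-confidence estimation with person-level privacy. For logarithmic batch sizes we prove that both losses are necessary for all polynomial-time algorithms, assuming either that worst-case lattice problems require exponential quantum time or that sparse LPN is polynomially hard.

We also determine what additional running time buys. We give an estimator with error
\[
 O\Big(\frac{\eta}{\sqrt m}\Big(1+\frac Rt\Big)\Big)
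 \qquad\text{and running time}\qquad k^{O(t)}\poly(m,1/\eta).
\]
Our lattice reduction matches this tradeoff when $m=O(\log(1/\eta))$, and an unconditional SQ bound matches it for every $m$. In particular, under the lattice assumption, the optimal error at a fixed batch size $m$ costs time $k^{\Theta(\sqrt m)}\poly(1/\eta)$.
\end{abstract}

\tableofcontents

\section{Introduction}
When data is collected from many people, each person usually supplies several samples. This grouping helps with two tasks:
\begin{enumerate}
\item tolerating people whose data has been tampered with, and
\item hiding the contribution of each person.
\end{enumerate}
Qiao and Valiant~\cite{QV18} formalized the first task for an unknown distribution $\mu$ on $[k]$. The learner sees batches of $m$ independent samples, and an $\eta$-fraction of the batches is corrupted. The pooled histogram has total-variation error $O(\eta)$. Qiao and Valiant showed that the best possible error is $\Theta(\eta/\sqrt m)$, and attained it with running times growing as $2^{O(k)}$ or $k^{O(m)}$. Jain and Orlitsky~\cite{JO20} obtained error $O(\eta\sqrt{\log(1/\eta)/m})$ in polynomial time; see also Chen, Li, and Moitra~\cite{CLM20}. The best known polynomial-time error is therefore
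\[
 O\Big(\frac{\eta R}{\sqrt m}\Big),\qquad R=R(m,\eta):=\sqrt{\min\{m,\log(1/\eta)\}}.
\]

Kamath, Majid, Moitra, Mouzakis, and Ullman~\cite{KMMMU26} recently turned a robust estimator into a polynomial-time algorithm for the second task. To reach error $\alpha$ with failure probability $\beta$ under person-level $\eps$-differential privacy (DP), it uses a number of people that is optimal except for the square root in the term
\begin{equation}\label{eq:privterm}
 \frac{(k+\log(1/\beta))\sqrt{\log(e+1/(\alpha\sqrt m))}}{\alpha\sqrt m\,\eps}.
\end{equation}
They also proved that SQ algorithms need tolerance $k^{-\Omega(t)}$, or $\exp(\Omega(\sqrt k))$ queries, to reach robust error $c_t\,\eta R/\sqrt m$. The constant $c_t>0$ is not made explicit. They observed that, if the SQ bound reflects the limits of all efficient algorithms, then the square root in \eqref{eq:privterm} should be necessary for $\beta=e^{-\Theta(k)}$.

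This leaves two questions. Do these barriers hold outside the SQ model? And how much of the factor $R$ can be removed with a larger running time?

\subsection{Results}
Our lower bounds for general algorithms use one of two standard assumptions. The first concerns the worst-case shortest independent vectors problem (SIVP). Here $\lambda_i(\cL)$ is the $i$th successive minimum of a lattice $\cL$.

\begin{assumption}[Exponential Hardness of SIVP]\label{as:sivp}
For some $c_0>0$, no quantum algorithm running in time $O(2^{c_0\ell})$ solves the following problem with probability $2/3$. Given a basis, of bit length $\poly(\ell)$, of an $\ell$-dimensional lattice $\cL$, find $\ell$ linearly independent vectors in $\cL$ of length at most $(\ell\log\ell)\lambda_\ell(\cL)$.
\end{assumption}

The second is a classical, polynomial-time assumption going back to Alekhnovich~\cite{Ale03}. A \emph{noisy $d$-XOR equation} for $s\in\{\pm1\}^N$ consists of a uniform $d$-tuple $J$ of distinct indices and the label $\prod_i s_{J_i}$, flipped with probability $p$.

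\begin{assumption}[Sparse LPN]\label{as:lpn}
For some rational $p\in(0,1/2)$ and every $a$, there is an odd $d\ge3$ such that no $O(N^a)$-time algorithm distinguishes noisy $d$-XOR equations for a uniform $s$ from equations with uniform labels, with advantage $1/3$ for all large $N$.
\end{assumption}

Our reductions give the factor
\[
 \Rlow=\Rlow(m,\eta):=\sqrt{\min\Big\{m,\ \frac{\log(1/\eta)}{\log(e+m/\log(1/\eta))}\Big\}},
\]
which is $\Theta(R)$ whenever $m=O(\log(1/\eta))$.

\begin{theorem}[Main Result, Hardness from Worst-Case Lattice Problems]\label{thm:lattice}
Under Assumption~\ref{as:sivp} there is $c>0$ such that the following holds for all constants $a,b\ge1$. Let $\eta=\eta(k)$ and $m=m(k)$ satisfy $k^{-a/b}\le\eta\le k^{-a/(3b)}$ and $m\le1/\eta$. No robust estimator running in time $O(k^a(m/\eta)^b)$ has error at most
\[
 \frac{c}{a\log(2b)}\cdot\frac{\eta\Rlow}{\sqrt m}
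\]
for all large $k$.
\end{theorem}

Sparse LPN gives a bound that also covers constant $\eta$, without the dependence on the exponent.

\begin{theorem}[Hardness from Sparse LPN]\label{thm:lpn}
Under Assumption~\ref{as:lpn}, for every $a\ge1$ there is $c_a>0$ such that the following holds. Let $\eta=\eta(k)\in[1/k,1/4]$ and $m=m(k)\le k$. No robust estimator running in time $O((km/\eta)^a)$ has error at most $c_a\eta\Rlow/\sqrt m$ for all large $k$.
\end{theorem}

For $m\le\log(1/\eta)$ both bounds are $\Omega(\eta)$. In this range a polynomial-time estimator gains only a constant factor from the batch structure, although a factor $\sqrt m$ is statistically available. The next theorem shows that the factor $1/a$ in Theorem~\ref{thm:lattice} is the right one.

\begin{theorem}[A Matching Estimator]\label{thm:alg}
Let $k\ge2$, let $m,t\ge1$ be integers, and let $\eta$ be below a small absolute constant. There is a robust estimator that uses $O(k^{6t+1}/\eta^2)$ batches, runs in time $k^{O(t)}\poly(m,1/\eta)$, and has error
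\[
 O\Big(\frac\eta{\sqrt m}\Big(1+\frac Rt\Big)\Big).
\]
\end{theorem}

Taking $t=\lceil R\rceil$ gives the optimal error $O(\eta/\sqrt m)$ with exponent $O(\sqrt m)$ on $k$, in place of the exponent $O(m)$ of~\cite{QV18}. Conversely, for fixed $m$, Theorem~\ref{thm:lattice} shows that error $C\eta/\sqrt m$ in time $O(k^a\eta^{-b})$ forces $a\ge c\sqrt m/(C\log(2b))$.

For SQ algorithms we match Theorem~\ref{thm:alg} at every batch size, by showing that one can take $c_t=\Omega(1/t)$ in~\cite{KMMMU26}.

\begin{theorem}[Sharp SQ Tradeoff]\label{thm:sq}
There is an absolute constant $c>0$ such that the following holds for all $t\ge1$, $k\ge k_0(t)$, $m\ge1$, and $\eta\le1/4$. Suppose an SQ estimator has error at most $c\,\eta R/(t\sqrt m)$ whenever the batch distribution is within total-variation distance $\eta$ of $\mu^{\otimes m}$. Then it uses a tolerance below $2k^{-(t+1)/8}$ or makes at least $\exp(c\sqrt k)$ queries.
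\end{theorem}

Finally, we prove the predicted lower bound for private estimation.

\begin{theorem}[Hardness of Private Estimation]\label{thm:private}
Under either assumption, for every $a\ge1$ there is $c_a>0$ such that the following holds. Let $\alpha=1/k$, $\beta=e^{-k}$, $m\le k^{1/3}$, $\eps\in[k^{-a},1]$, and $0\le\delta\le\eps\beta$. No person-level $(\eps,\delta)$-DP algorithm running in time $O((nkm)^a)$ has error $\alpha$ with probability $1-\beta$, for all $\mu$ and all large $k$, from
\[
 n\le c_a\,\frac{k\,\Rlow(m,\alpha)}{\alpha\sqrt m\,\eps}
\]
uncorrupted batches.
\end{theorem}

At $m=\Theta(\log k)$ this matches \eqref{eq:privterm}, including the square root. For $m\le\log k$ it is $\Omega(k/(\alpha\eps))$, the privacy cost of adding Laplace noise to the pooled histogram. When $\eps\le\alpha$, an inefficient algorithm needs only $O(k/(\alpha\sqrt m\,\eps))$ people (Proposition~\ref{prop:ineff}), so the gap is computational.

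\begin{remark}[Scope]
For $m\gg\log(1/\eta)$ our reductions fall short of $R$ by a factor $\sqrt{\log(e+m/\log(1/\eta))}$, and only the SQ bound is tight. The robust lower bounds use the replacement adversary of~\cite{KMMMU26}. They say nothing about an adversary that can only add batches. Theorem~\ref{thm:private} does not address constant $\beta$.
\end{remark}

\subsection{Techniques}

\paragraph{A faint signal can be simulated one monomial at a time.}
Pair up the symbols as $(j,\pm1)$, and let $\mu$ favor one symbol of each pair according to a secret $\sigma(j)\in[-1,1]$. If the $i$th sample of a batch is $(j_i,y_i)$, put $z_i=y_i\sigma(j_i)$. A clean batch has density $\prod_i(1+\Delta z_i)\approx1+\Delta\sum_iz_i$. As in SQ lower bounds, we corrupt this to a density $1+\theta g(z)$, where $\theta=\Theta(\eta)$ and $g$ has no low-degree monomials.

The coefficients of $g$ have total size at most $2^m$. If $m$ is a small multiple of $\log(1/\eta)$, the factor $\theta$ more than pays for this. The corrupted law is then a mixture of the uniform law and laws that each plant a single noisy parity of high arity. We can sample it from noisy parities of $\sigma$ without knowing $\sigma$, and an accurate estimator reveals $\sigma$.

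\paragraph{The factor $1/t$.}
Bernstein's inequality gives $|f'(0)|\le t\max_{[-1,1]}|f|$ for polynomials of degree $t$. Its dual is a signed measure of total variation one whose first moment is $1/t$ and whose other moments up to order $t$ vanish. Mixing product distributions with this measure gives $g$. Our estimator uses the extremal polynomial in the same inequality, the Chebyshev polynomial, as a test function. This is why the bounds match.

\paragraph{From lattices to constant arity.}
A secret in $\F_q^\ell$, cut into $t$ blocks, yields an alphabet of size $q^{O(\ell/t)}$. With the usual modulus $q=\poly(\ell)$, hardness would require $t\gtrsim\log\ell$, and we would lose this factor in the error. We instead run Regev's reduction~\cite{Reg09} with a \emph{constant} modulus. The resulting equations have bias only $e^{-2\pi\ell/q^2}$. This suffices, because our simulation needs bias only $\sqrt\eta$. A Reed--Solomon encoding of the secret then supplies parities of every arity above $2t$.

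\subsection{Related Work}
Diakonikolas, Kane, and Stewart~\cite{DKS17} introduced moment matching to prove SQ lower bounds for robust Gaussian estimation. They also showed that moments of order about $\sqrt{\log(1/\eta)}$ suffice for optimal error in that setting, which is the precedent for Theorem~\ref{thm:alg}. Diakonikolas, Kane, and Sun~\cite{DKS22} treated binary products. The closest work to ours is~\cite{KMMMU26}, from which we take the paired alphabet and the passage from moment matching to SQ hardness. A batch over this alphabet is a clause of a planted constraint satisfaction problem in the sense of Feldman, Perkins, and Vempala~\cite{FPV15}.

Reductions in robust statistics include those of Hopkins and Li~\cite{HL19} from small-set expansion and of Brennan and Bresler~\cite{BB20} from variants of planted clique. Lattice assumptions give hardness for Gaussian mixtures~\cite{BRST21} and Massart halfspaces~\cite{DKMR22}. We know of no earlier reduction for the factor $R$ in the batch model. Our encoding combines the Vandermonde gadget of Jain, Lin, and Saha~\cite{JLS24} with the block gadget described by Bangachev, Bresler, Tiegel, and Vaikuntanathan~\cite{BBTV24}. The hardness results in those papers need arity growing with the dimension. Lattice reductions running in exponential time appear in~\cite{ABB23}, and worst-case reductions to parities with very small bias appear in~\cite{BLVW19}. To our knowledge, all algorithms for worst-case lattice problems with polynomial approximation factors take exponential time; see~\cite{Hha26} for recent exponents.

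The passage from robustness to privacy in Theorem~\ref{thm:private} is the argument of Georgiev and Hopkins~\cite{GH22}, as suggested in~\cite{KMMMU26}.

\paragraph{Paper roadmap.}
Section~\ref{sec:prelim} constructs the signed mixture. Section~\ref{sec:sim} simulates corrupted batches from noisy products, and Section~\ref{sec:hard} obtains such products from each assumption. Sections~\ref{sec:private}, \ref{sec:alg}, and~\ref{sec:sq} prove the private lower bound, the upper bound, and the SQ bound.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model and Notation}
\begin{definition}[Robust Estimator]
A robust estimator is a randomized algorithm that receives $k,m,\eta$ and requests $n$ batches. The clean batches are drawn independently from $\mu^{\otimes m}$. An adversary inspects them and replaces at most $\eta n$. The estimator has \emph{error} $\alpha$ if, for every $\mu$ and every adversary, its output satisfies $\|\hat\mu-\mu\|_{\rm TV}\le\alpha$ with probability at least $2/3$. Its running time is at least $n$.
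\end{definition}

Person-level DP means DP with respect to replacing one batch. Logarithms are natural. Parameters that depend on $k$ are assumed computable in time $\poly(k)$. A reduction always stops an estimator that exceeds its time bound. For $A\subseteq[m]$ we write $z_A=\prod_{i\in A}z_i$. The norms $\|\cdot\|_{L^p}$ refer to the uniform probability measure on the domain.

\subsection{A Signed Mixture of Product Distributions}
\begin{fact}[Riesz Weights]\label{fact:riesz}
For an integer $t\ge1$ and $1\le j\le4t$, let
\[
 \phi_j=\frac{(2j-1)\pi}{4t},\qquad x_j=\sin\phi_j,\qquad
 c_j=\frac{(-1)^{j+1}}{16t^2\sin^2(\phi_j/2)},\qquad M_r=\sum_jc_jx_j^r .
\]
Then $\sum_j|c_j|=1$, $|M_r|\le1$, and $M_1=1/(2t)$. Moreover, $M_r=0$ if $r$ is even or $2\le r\le2t$.
\end{fact}
\begin{proof}
The interpolation formula of M.~Riesz~\cite{Rie14} states that $f'(0)=2t\sum_jc_jf(\phi_j)$ for every trigonometric polynomial $f$ of degree at most $2t$. Apply it to $\sin(2t\phi)$ and to $\sin^r\phi$ for $r\le2t$. The map $j\mapsto4t+1-j$ negates both $c_j$ and $x_j$, so all even moments vanish.
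\end{proof}

\begin{lemma}[Signed Mixture]\label{lem:mix}
For $\rho\in[0,1]$, define
\begin{equation}\label{eq:U}
 U(z):=\sum_jc_j\prod_{i=1}^m(1+\rho x_jz_i)
 =\frac\rho{2t}\sum_iz_i+\sum_{|A|>2t,\ |A|\text{ odd}}M_{|A|}\rho^{|A|}z_A .
\end{equation}
If $z_1,\dots,z_m\in[-1,1]$ are independent with mean zero, then $\E|U(z)|\le1$. If also $m\Delta^2\le1$, then
\begin{equation}\label{eq:linearize}
 \E\Big|\prod_i(1+\Delta z_i)-1-\Delta\sum_iz_i\Big|\le m\Delta^2 .
\end{equation}
\end{lemma}
\begin{proof}
The expansion follows from Fact~\ref{fact:riesz}. Each product in \eqref{eq:U} is nonnegative with mean one, so $\E|U|\le\sum_j|c_j|=1$. The monomials $z_A$ are orthogonal, so the expression in \eqref{eq:linearize} has second moment at most $\sum_{r\ge2}(m\Delta^2)^r/r!\le(m\Delta^2)^2$.
\end{proof}

For real $0<D\le m$, the number of subsets of $[m]$ of size at most $D$ is at most $(em/D)^D$. This bound is increasing in $D$.

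\begin{lemma}[Degree Budget]\label{lem:budget}
If $0<D\le\Rlow^2/10$, then $(em/D)^D\le\eta^{-1/2}$.
\end{lemma}
\begin{proof}
Put $L=\log(1/\eta)$, $y=e+m/L$, and $\Lambda=\Rlow^2\le L/\log y\le L$. Then $m/\Lambda\le y\log y\le y^2/e$, so $\Lambda\log(em/\Lambda)\le2L$. At $D=\Lambda/10$ we get $D\log(em/D)\le(2+\log10)L/10\le L/2$.
\end{proof}

\section{Simulating Corrupted Batches}\label{sec:sim}
Both reductions pass through the following kind of sample.

\begin{definition}[Product Sample]\label{def:product}
Let $\Sigma$ be finite and $\sigma:\Sigma\to[-1,1]$. A random pair $(J,\chi)\in\Sigma^r\times[-1,1]$ is a \emph{product sample} for $\sigma$ with arity $r$, strength $\kappa\in(0,1]$, defect $p_r$, and error $\xi$ if there is a set $E_r\subseteq\Sigma^r$ of density at most $p_r$ such that, for all $j\in\Sigma^r$,
\[
 \Big||\Sigma|^r\Pr[J=j]-1\Big|\le\xi,\qquad
 \Big||\Sigma|^r\,\E\big[\chi\one\{J=j\}\big]-\kappa\one\{j\notin E_r\}\prod_{i=1}^r\sigma(j_i)\Big|\le\xi .
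\]
\end{definition}

\begin{proposition}[An Accurate Estimator Recovers the Secret]\label{prop:sim}
Let $t\ge1$ be a fixed integer and $0<D\le m$. Suppose we can draw independent product samples for $\sigma$ of every odd arity $r\in(2t,D]$, with common strength $\kappa$ and error $\xi$. Suppose we know $\kappa'$ with $\kappa'\le\kappa\le1.01\kappa'$, and that
\begin{equation}\label{eq:conditions}
 \eta\Big(\frac{em}D\Big)^D\le\kappa',\qquad \xi\le\frac\eta{200},\qquad
 \sum_rp_r\frac{(D/9)^r}{r!}\le\frac1{16}.
\end{equation}
Consider a robust estimator for $k\ge2|\Sigma|$ that uses $n$ batches and has error at most $\frac{\eta}{10^4t}\sqrt{D/m}$. With one call to it, at most $n$ product samples, and $n\poly(k,m,\log(1/\eta))$ additional time, we can compute $\hat\sigma$ such that, with probability at least $1/2$,
\[
 \E_{j\in\Sigma}|\hat\sigma(j)-\sigma(j)|\le1/20 .
\]
\end{proposition}
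\begin{proof}
Use the alphabet $\Sigma\times\{\pm1\}$, and leave any other symbols unused. Set
\[
 \rho=\frac13\sqrt{\frac Dm},\qquad\theta=\frac{\eta\kappa}{20\kappa'},\qquad
 \Delta=\frac{\theta\rho}{2t},\qquad \mu(j,y)=\frac{1+\Delta y\sigma(j)}{2|\Sigma|}.
\]
For a batch $((j_i,y_i))_{i\le m}$ put $z_i=y_i\sigma(j_i)$. Under the uniform measure on batches the $z_i$ are independent with mean zero, and $\mu^{\otimes m}$ has density $\prod_i(1+\Delta z_i)$. Let $g_A=-M_{|A|}\rho^{|A|}$ if $|A|$ is odd and lies in $(2t,D]$, and let $g_A=0$ otherwise. Define
\[
 g=\sum_Ag_Az_A,\qquad \tilde g=\sum_Ag_A\one\{j_A\notin E_{|A|}\}z_A ,
\]
where $j_A=(j_i)_{i\in A}$.

\paragraph{The sampler.}
Select at most one set, choosing $A$ with probability $\eta|g_A|/(20\kappa')$. These probabilities depend only on $|A|$, and their sum is at most one by \eqref{eq:conditions}. If no set is selected, output a uniform batch. Otherwise draw a product sample $(J,\chi)$ of arity $|A|$, set $j_A=J$, and draw the other $j_i$ uniformly. Then draw $y\in\{\pm1\}^m$ with probability
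\[
 2^{-m}\Big(1+\sign(g_A)\,\chi\prod_{i\in A}y_i\Big).
\]
Given $A$, the density of the batch is within $2\xi$ of $1+\sign(g_A)\kappa\one\{j_A\notin E_{|A|}\}z_A$ at every point. The overall density is therefore within $2\xi$ of $1+\theta\tilde g$.

\paragraph{Distance from a clean batch.}
Given $j_1,\dots,j_m$, the monomials $z_A$ are orthogonal and bounded by one. Also $\binom mr\rho^{2r}\le(D/9)^r/r!$. Thus \eqref{eq:conditions} gives $\|g-\tilde g\|_{L^2}\le1/4$. The terms of \eqref{eq:U} of degree above $\max\{D,2t\}$ have squared $L^2$ norm at most
\[
 \sum_{r>\max\{D,2\}}\Big(\frac{eD}{9r}\Big)^r\le\sum_{r\ge3}(e/9)^r\le\frac1{16}.
\]
Lemma~\ref{lem:mix} now gives $\|\tilde g-\frac\rho{2t}\sum_iz_i\|_{L^1}\le3/2$. Next, $\theta\le\eta\le e^{-D}$ by \eqref{eq:conditions}, so $m\Delta^2\le\theta^2D/36\le\theta/36$. By \eqref{eq:linearize}, the sampler's density and the clean density are at $L^1$ distance at most
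\[
 \tfrac32\theta+\tfrac1{36}\theta+2\xi\le\eta/10 .
\]
Their total-variation distance is at most $\eta/20$. Computing all probabilities to sufficient finite precision keeps it below $\eta/10$.

\paragraph{Recovery.}
Run the estimator on $n$ simulated batches. Couple each of them maximally with a clean batch. By Markov's inequality, at most $\eta n$ pairs differ with probability at least $9/10$. An adversary can carry out this coupling and make the replacements whenever there are at most $\eta n$ of them. So the estimator meets its error bound with probability at least $2/3-1/10>1/2$.

Let $\Delta'=\eta\rho/(40t)$, which is known and satisfies $1\le\Delta/\Delta'\le1.01$. Output $\hat\sigma(j)=|\Sigma|\,(\hat\mu(j,1)-\hat\mu(j,-1))/\Delta'$. When the estimator succeeds,
\[
 \E_j|\hat\sigma(j)-\sigma(j)|\le\|\hat\mu-\mu\|_1/\Delta'+0.01\le0.024+0.01\le1/20.\qedhere
\]
\end{proof}

\section{Hardness of Robust Estimation}\label{sec:hard}
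We first prove Theorem~\ref{thm:lattice}. Samples from a discrete Gaussian turn a decoding problem into noisy characters, and noisy characters give product samples. The estimator then solves the decoding problem, and Regev's quantum step produces a narrower discrete Gaussian.

\subsection{Lattice Tools}
Write $\Gamma_W(x)=\exp(-\pi\|x\|^2/W^2)$, and let $\cD_{\cL,W}$ be the distribution on $\cL$ proportional to $\Gamma_W$. If $\cL$ has basis $B$, its dual $\cL^*$ has basis $B^*=B^{-\top}$. We use the elementary inequality $\lambda_1(\cL^*)\lambda_\ell(\cL)\ge1$ and the bound of~\cite[Lemma~3.2]{MR07}:
\begin{equation}\label{eq:smooth}
 \sum_{y\in\cL^*\setminus\{0\}}\Gamma_{\lambda_1(\cL^*)/\sqrt\ell}\,(y)\le2^{-\ell}.
\end{equation}

\begin{fact}[Regev {\cite[Lemmas 3.2, 3.5, 3.14, 3.17]{Reg09}}]\label{fact:regev}
There is an absolute constant $c_1>0$ such that each of the following can be done in polynomial time.
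\begin{enumerate}[label=(\roman*)]
\item Given $W>2^{2\ell}\lambda_\ell(\cL)$, sample within statistical distance $2^{-c_1\ell}$ of $\cD_{\cL,W}$.
\item Let $d<\lambda_1(\cL^*)/2$. Given an oracle that maps $B^*s+w$ to $s\bmod q$ for all $s\in\mathbb Z^\ell$ and $\|w\|\le d$, quantumly sample within statistical distance $2^{-c_1\ell}$ of $\cD_{\cL,\sqrt\ell/(\sqrt2d)}$.
\item Let $W_0\ge\sqrt{2\ell}\,\lambda_\ell(\cL)$. Given a sampler for $\cD_{\cL,W}$ that works for all $W>W_0$, find with probability $1-o(1)$ a set of $\ell$ linearly independent vectors in $\cL$ of length at most $2\sqrt\ell\,W_0$. The value $W_0$ need not be known.
\end{enumerate}
\end{fact}

\subsection{Noisy Characters with a Constant Modulus}
Let $q$ be prime and $\psi(x)=e^{2\pi\ii x/q}$. The following computation underlies Regev's reduction. We need it when the bias is exponentially small.

\begin{lemma}[Noisy Characters]\label{lem:char}
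Let $W\ge2q\sqrt\ell\,\lambda_\ell(\cL)$ and $d=\sqrt{2\ell}/W$, so that $d<\lambda_1(\cL^*)/2$. Let $x=B^*s+w$ with $s\in\mathbb Z^\ell$ and $\|w\|\le d$. Draw $v\sim\cD_{\cL,W}$, and set $h=B^{-1}v\bmod q$ and $\zeta=\psi(\langle v,x\rangle)$. Then $\kappa:=\Gamma_{q/W}(w)\ge e^{-2\pi\ell/q^2}$, and for every $h_0\in\F_q^\ell$,
\begin{equation}\label{eq:char}
 \big|q^\ell\Pr[h=h_0]-1\big|\le2^{1-\ell},\qquad
 \big|q^\ell\,\E[\zeta\one\{h=h_0\}]-\kappa\psi(\langle h_0,s\rangle)\big|\le2^{1-\ell}.
\end{equation}
\end{lemma}
\begin{proof}
The bound on $\kappa$ follows from $\|w\|\le d$. We have $\zeta=\psi(\langle h,s\rangle)\psi(\langle v,w\rangle)$. Poisson summation gives
\[
 \sum_{v\in Bh_0+q\cL}\Gamma_W(v)\psi(\langle v,w\rangle)
 =\frac{W^\ell}{q^\ell\det\cL}\sum_{y\in\cL^*}\Gamma_{q/W}(y-w)\,\psi(\langle Bh_0,y\rangle).
\]
The term $y=0$ of the sum on the right is $\kappa$. For $y\ne0$ we have $\|y-w\|\ge\|y\|/2$, so $\Gamma_{q/W}(y-w)\le\Gamma_{2q/W}(y)$. Since $2q/W\le\lambda_1(\cL^*)/\sqrt\ell$, these terms total at most $2^{-\ell}$ by \eqref{eq:smooth}. Likewise, $\sum_{v\in\cL}\Gamma_W(v)$ is $W^\ell/\det\cL$ times a number in $[1,1+2^{-\ell}]$. Dividing proves the second bound. The case $w=0$ of the same calculation proves the first.
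\end{proof}

\subsection{From Characters to Product Samples}
Fix $t$, let $Q=q^{\lceil\ell/t\rceil}$, and assume $Q\ge2t$. Let $V$ be the space of polynomials of degree less than $t$ over $\F_Q$. Its dimension over $\F_q$ is some $\ell'\ge\ell$. Pad $s\bmod q$ with zeros and $h$ with uniform coordinates. Then \eqref{eq:char} still holds, with $q^{\ell'}$ in place of $q^\ell$. Identify $\F_q^{\ell'}$ linearly with $V$, so that $s$ is a polynomial. With $\Tr:\F_Q\to\F_q$ the trace, define
\[
 \Sigma=\F_Q^2,\qquad \varphi_c(v)=\cos\Big(\frac{2\pi\Tr(vc)}q-\frac\pi4\Big),\qquad
 \sigma(u,v)=\varphi_{s(u)}(v).
\]

\begin{lemma}[Encoding and Decoding]\label{lem:rs}
For every $r\ge2t$, one pair $(h,\zeta)$ yields a product sample for $\sigma$ with arity $r$, strength $\kappa$, defect $(et/Q)^{r/2}$, and error $2^{1-\ell}$. Moreover, $s$ can be computed from any $\hat\sigma$ with $\E|\hat\sigma-\sigma|\le1/20$. Both procedures take time $\poly(Q,r)$.
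\end{lemma}
\begin{proof}
Draw $u\in\F_Q^r$ and $\tau\in\{\pm1\}^r$ uniformly. Let $E_r$ consist of the tuples in which $u$ has fewer than $t$ distinct entries. Its density is at most $\binom Qt(t/Q)^r\le(et/Q)^{r/2}$. For such $u$, draw $v\in\F_Q^r$ uniformly and set $\chi=0$.

Otherwise, define an $\F_q$-linear map $H:\F_Q^r\to\F_q^{\ell'}$ by
\[
 \langle H(v),f\rangle=\sum_{i=1}^r\tau_i\Tr(v_if(u_i))\qquad\text{for all }f\in V.
\]
A nonzero $f\in V$ cannot vanish at $t$ points, and the trace form is nondegenerate, so $H$ is onto. Draw $v$ uniformly from $H^{-1}(h)$ and set $\chi=\operatorname{Re}\big(\zeta e^{-\ii\pi\sum_i\tau_i/4}\big)$. In both cases output $J=((u_i,v_i))_{i\le r}$.

Condition on $\tau$ and on a value of $u$ with at least $t$ distinct entries. All fibers of $H$ have size $Q^r/q^{\ell'}$. By \eqref{eq:char}, for every $v^0$ the quantity $Q^r\Pr[v=v^0]$ is within $2^{1-\ell}$ of $1$, and $Q^r\E[\chi\one\{v=v^0\}]$ is within $2^{1-\ell}$ of
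\[
 \kappa\cos\Big(\sum_i\tau_i\vartheta_i\Big),\qquad
 \vartheta_i=\frac{2\pi\Tr(v^0_is(u_i))}q-\frac\pi4 .
\]
The average of this expression over $\tau$ is $\kappa\prod_i\cos\vartheta_i=\kappa\prod_i\sigma(u_i,v_i^0)$, as required.

For decoding, the identity $2\cos(x-\frac\pi4)\cos(x'-\frac\pi4)=\cos(x-x')+\sin(x+x')$ gives $\E_v\varphi_c\varphi_{c'}=\frac12\one\{c=c'\}$. For $c\ne c'$ it follows that $\E_v|\varphi_c-\varphi_{c'}|\ge\frac12\E_v(\varphi_c-\varphi_{c'})^2=\frac12$. For each $u$, find the $c$ for which $\varphi_c$ is closest in $L^1$ to $\hat\sigma(u,\cdot)$. It equals $s(u)$ unless $\E_v|\hat\sigma(u,v)-\sigma(u,v)|\ge1/4$, which happens for at most $Q/5$ values of $u$. The Reed--Solomon code $V$ has distance greater than $Q/2$, so the Berlekamp--Welch algorithm recovers $s$.
\end{proof}

\subsection{Proof of the Lattice Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lattice}]
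Suppose that the estimator exists. Let $\gamma\in(0,1/2)$ be a small constant, to be chosen in terms of $c_0$ and $c_1$ only. Throughout, $\ell$ is large in terms of $a,b,\gamma$, and the constant in $e^{O(\gamma\ell)}$ is absolute.

\paragraph{Parameters.}
Let $q$ be the least prime with $q^2\ge16\pi b/\gamma$, and set
\[
 t=\Big\lceil\frac{3a\log q}\gamma\Big\rceil,\qquad k=\lfloor e^{\gamma\ell/a}\rfloor,\qquad D=\Rlow^2/10 .
\]
Then $2|\Sigma|=2Q^2\le2q^2e^{2\gamma\ell/(3a)}\le k$. The hypothesis on $\eta$ gives $e^{-\gamma\ell}\le\eta\le e^{-\gamma\ell/(4b)}$. Hence the strength in Lemma~\ref{lem:char} satisfies $\kappa\ge e^{-\gamma\ell/(8b)}\ge\sqrt\eta$. The estimator runs in time $O(k^a\eta^{-2b})=O(e^{3\gamma\ell})$. Since $t=O_\gamma(a\log(2b))$, its error is at most $\frac\eta{10^4t}\sqrt{D/m}$ if $c$ is small enough in terms of $\gamma$.

For any $\kappa'\ge\sqrt\eta$, the first condition of \eqref{eq:conditions} follows from Lemma~\ref{lem:budget}. The second holds because $\xi=2^{1-\ell}$. The sum in the third is at most $\exp(D\sqrt{et/Q})-1=o(1)$, since $D\le\ell$ and $Q\ge2^{\ell/t}$.

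\paragraph{Decoding one point.}
Put $W_0=2q\sqrt\ell\,\lambda_\ell(\cL)$. Let $W\ge W_0$, and suppose we have independent samples from $\cD_{\cL,W}$. Let $x$ be as in Lemma~\ref{lem:char}. We do not know $\kappa$, so we try all $O(\ell)$ values $\kappa'=1.01^i\sqrt\eta\le1$ with $i\ge0$. For one of them, Proposition~\ref{prop:sim} and Lemma~\ref{lem:rs} return $s\bmod q$ with probability at least $1/2$.

Candidates can be checked with fresh samples. By \eqref{eq:char}, the mean of $\zeta\psi(-\langle h,s'\rangle)$ is within $2^{1-\ell}$ of $\kappa$ if $s'\equiv s\pmod q$, and within $2^{1-\ell}$ of $0$ otherwise. Given any polynomial $P=P(\ell)\ge\ell$, repeat each attempt $O(P)$ times and test each candidate on $O(P/\eta)$ samples. By Hoeffding's inequality we find $s\bmod q$ except with probability $2^{-P}$. This uses $N=e^{O(\gamma\ell)}$ samples and time $e^{O(\gamma\ell)}$.

\paragraph{Halving the width.}
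The oracle queries in Fact~\ref{fact:regev}(ii) have polynomial bit length. Choose $P$ large enough for a union bound over all of them. With probability $1-2^{-\ell}$ over the $N$ samples and the random coins, the procedure above, with those samples and coins fixed, is a deterministic circuit that answers every valid query correctly. We run it reversibly as the oracle. Since $\sqrt\ell/(\sqrt2d)=W/2$, applying Fact~\ref{fact:regev}(ii) $N$ times gives $N$ independent samples, each within distance $2^{-c_1\ell}$ of $\cD_{\cL,W/2}$.

\paragraph{Iteration.}
To sample at a width $W>W_0$, start at width $2^{3\ell}W$ using Fact~\ref{fact:regev}(i), and halve $3\ell$ times. Replacing the samples of each round by exact ones, one round at a time, bounds the total statistical error by $(3\ell+1)(N2^{-c_1\ell}+2^{-\ell})$. This is exponentially small when $\gamma$ is small in terms of $c_1$. Fact~\ref{fact:regev}(iii) then finds independent vectors of length at most $4q\ell\lambda_\ell(\cL)\le(\ell\log\ell)\lambda_\ell(\cL)$. The total time is $e^{O(\gamma\ell)}$, which contradicts Assumption~\ref{as:sivp} when $\gamma$ is small in terms of $c_0$.
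\end{proof}

\subsection{Proof of the Sparse LPN Theorem}
\begin{proof}[Proof of Theorem~\ref{thm:lpn}]
Take $d$ from Assumption~\ref{as:lpn} for the exponent $3a+C$, with $C$ a large absolute constant. Let $\Sigma=[N]$, $\sigma=s$, $k=2N$, and $t=2d^2$. Let $D=c'\Rlow^2$, where $c'\le1/10$ depends only on $p$ and is small enough that $\kappa=\kappa':=(1-2p)^D\ge\sqrt\eta$.

We build a product sample of odd arity $r\in(2t,D]$. Draw a uniform tuple in $[N]^r$. If it has a repeated index, output it with $\chi=0$. Otherwise discard it and proceed as follows. Let $h\le r$ be the least odd integer with $hd\ge r$, and let $f=(hd-r)/2$. Then $f<d$ and $h>4d>2f$. Draw $h$ equations, waiting where necessary so that in each of $f$ designated disjoint pairs the two equations have the same first index. Start again if any other indices coincide. Delete both copies of each shared index and concatenate the rest. By symmetry the result $J$ is a uniform $r$-tuple of distinct indices. The product of the $h$ labels has conditional mean $(1-2p)^h\prod_is_{J_i}$. Multiply it by $(1-2p)^{D-h}$ to obtain $\chi$.

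This sample has strength $\kappa$, error $0$, and defect $r^2/N$. It uses $O(DN)$ equations in expectation. As $D\le(\log k)/10$, the last sum in \eqref{eq:conditions} is at most $D^2e^{D/9}/N=o(1)$. The first condition follows from Lemma~\ref{lem:budget}.

Suppose an estimator as in the theorem exists with $c_a=\sqrt{c'}/(10^4t)$. By Proposition~\ref{prop:sim}, with probability $1/2$ the vector $\hat s=\sign\hat\sigma$ differs from $s$ in at most $N/20$ places. On a fresh equation, the label times $\prod_i\hat s_{J_i}$ then has mean at least $(1-2p)(0.9^d-o(1))$. With uniform labels the mean is zero for any $\hat s$. Testing $N$ fresh equations thus gives advantage $1/2-o(1)$. Stopping after $100$ times the expected running time costs at most $1/100$ in advantage, and leaves time $O(N^{3a+C})$. This contradicts the choice of $d$.
\end{proof}

\section{Hardness of Private Estimation}\label{sec:private}
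\begin{proof}[Proof of Theorem~\ref{thm:private}]
Let $K\ge1$ be a large constant depending on $a$. Set $c_a=1/(2K)$ and $\eta=K\alpha\sqrt m/\Rlow(m,\alpha)$, and suppose the algorithm exists. For large $k$ we have $1\le\Rlow(m,\alpha)\le\sqrt m$. Hence $1/k\le\eta\le k^{-1/2}$ and $m\le1/\eta$. Since $\log(1/\eta)\ge\frac12\log(1/\alpha)$, we have $\Rlow(m,\eta)\ge\frac12\Rlow(m,\alpha)$, and so
\[
 \alpha\le\frac2K\cdot\frac{\eta\,\Rlow(m,\eta)}{\sqrt m}.
\]
The bound on $n$ gives $\eps\eta n\le k/2$. Apply group privacy to each clean dataset and its corruption, and average over both. On corrupted data the error exceeds $\alpha$ with probability at most
\[
 e^{\eps\eta n}(\beta+\delta/\eps)\le2e^{-k/2}<1/3 .
\]
The algorithm is therefore a robust estimator with error $\alpha$. As $n\le k^{a+2}$, it runs in time $O(k^{a'})$ with $a'=a(a+4)$. For large $K$ this contradicts Theorem~\ref{thm:lattice} with both exponents equal to $a'$, or Theorem~\ref{thm:lpn} with exponent $a'$.
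\end{proof}

Inefficient algorithms that are optimal up to logarithms are known~\cite{GKKMMZ23}. Since the gap here is itself logarithmic, we record a standard use of the exponential mechanism~\cite{MT07} that loses only constants.

\begin{proposition}[An Inefficient Estimator]\label{prop:ineff}
For the parameters of Theorem~\ref{thm:private} and large $k$, there is an $\eps$-DP algorithm with error $\alpha$ and failure probability $\beta$ that uses $n=O\big(k/(\alpha^2m)+k/(\alpha\sqrt m\,\eps)\big)$ batches.
\end{proposition}
\begin{proof}
For $S\subseteq[k]$, record which samples of a batch lie in $S$, and flip each of these $m$ bits with probability $1/4$. Let $f_{S,j}$, a function of the batch, be the probability that at most $j$ ones result. Its mean under $\nu^{\otimes m}$ is $\Pr[\Bin(m,\frac14+\frac12\nu(S))\le j]$. For two binomials with parameters $p,p'\in[\frac14,\frac34]$, the Kolmogorov distance equals the total-variation distance, and both are $\Theta(\min\{1,\sqrt m|p-p'|\})$.

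Let $\mathcal S(\nu)$ be the largest absolute difference, over $S$ and $j$, between the empirical mean of $f_{S,j}$ and its mean under $\nu^{\otimes m}$. This score has sensitivity $1/n$, so sampling $\nu$ from the simplex with density proportional to $e^{-\eps n\mathcal S(\nu)/2}$ is $\eps$-DP.

Fix a small constant $c>0$, and take the constant in $n$ large in terms of $c$. Hoeffding's inequality and a union bound give $\mathcal S(\mu)\le c\alpha\sqrt m$ except with probability $e^{-2k}$. On this event, points within distance $c\alpha$ of $\mu$ have score $O(c\alpha\sqrt m)$. Points at distance in $[2^i\alpha,2^{i+1}\alpha)$ have score $\Omega(\min\{1,2^i\alpha\sqrt m\})$. By convexity of the simplex, the second set has at most $(2^{i+1}/c)^k$ times the volume of the first. The error therefore exceeds $\alpha$ with probability at most
\[
 \sum_{0\le i\le\log_2k}(2^{i+1}/c)^k\exp\big(-\Omega(\eps n\min\{1,2^i\alpha\sqrt m\})\big)\le e^{-2k},
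\]
where we used $\min\{1,2^i\alpha\sqrt m\}\ge(i+1)\alpha\sqrt m$ in this range.
\end{proof}

\section{A Matching Robust Estimator}\label{sec:alg}
In this section we prove Theorem~\ref{thm:alg}. By decreasing $t$ we may assume that $t$ is odd and $t\le R$. The target error is then $O(\eta R/(t\sqrt m))$. Let $n=\lceil Ck^{6t+1}/\eta^2\rceil$ for a large constant $C$. Write $B_i$ for the observed batches and $B_i^*$ for the clean ones. For a vector $x\in\mathbb R^k$, write $x(S)=\sum_{j\in S}x_j$.

\subsection{The Semidefinite Program}
First compute a distribution $\nu$ that, with probability $0.9$, satisfies
\[
 \|\nu-\mu\|_1\le\varrho:=C_0\eta R/\sqrt m
\]
for an absolute constant $C_0$. If $m\le\log(1/\eta)$, the pooled histogram does this. Otherwise use~\cite[Theorem~1.1]{KMMMU26}, which gives error $O(\eta\sqrt{\log(1/\eta)/m})$ in polynomial time once $n\ge Ck/\eta^2$. Since $\eta$ is small, $m\varrho^2\le\eta$.

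For a batch with empirical distribution $y$, define
\[
 X=\sqrt m\,(y-\nu),\qquad \Phi(X)=\big(X^{\otimes j}/j!\big)_{j=0}^t,\qquad F=\Phi(X)\Phi(X)^\top.
\]
The vector $\Phi(X)$ has at most $2k^t$ entries. The variables of our program are weights $w_i$ and tensors $H_j\in(\mathbb R^k)^{\otimes j}$ for $1\le j\le j_0:=\min\{2t,m\}$. The tensor $H_j$ stands for $(\mu-\nu)^{\otimes j}$. Put $H_0=1$, and let $\Pi_H[\cdot]$ denote integration against the signed measure
\[
 \sum_{j=0}^{j_0}\binom mjH_j\otimes\nu^{\otimes(m-j)}\qquad\text{on }[k]^m .
\]
We find a solution of
\begin{equation}\label{eq:sdp}
\begin{aligned}
 &w\in[0,1]^n,\qquad \textstyle\sum_iw_i\ge(1-\eta)n,\\
 &\|H_j\|_1\le\varrho^j\ \text{ and $H_j$ sums to zero along each axis}\quad(1\le j\le j_0),\\
 &\textstyle\frac1n\sum_iw_iF(B_i)\preceq\Pi_H[F]+\eta k^{-t}I,
\end{aligned}
\end{equation}
where $\|\cdot\|_1$ is the entrywise norm. We output an $\ell_1$ projection of $\nu+H_1$ onto the simplex.

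Up to explicit factors, each coefficient of the affine map $H\mapsto\Pi_H[F]$ is the expectation of a product of at most $2t$ sums over $m$ independent positions. Dynamic programming over positions and subsets of the factors computes it in time $2^{O(t)}\poly(m)$. The variables are bounded, and the solution exhibited below has slack $\eta k^{-t}/2$ in the matrix constraint. The ellipsoid method therefore solves \eqref{eq:sdp} in time $k^{O(t)}\poly(m,1/\eta)$.

\subsection{Clean-Data Feasibility}
The estimate $\nu$ depends on the data, so we state concentration in terms of $Z=\sqrt m(y-\mu)$. Let $Z_i$ be its value on $B_i^*$, and put $G(z)=(|z|/R)^{2t}\one\{|z|>R\}$.

\begin{lemma}[Good Clean Samples]\label{lem:good}
With probability at least $0.8$, both of the following hold.
\begin{enumerate}[label=(\roman*)]
\item Every entry of $\frac1n\sum_i\Phi(Z_i)\Phi(Z_i)^\top$ is within $\eta k^{-2t}/30$ of its expectation.
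\item For every $S\subseteq[k]$, $\frac1n\sum_iG(Z_i(S))=O(\eta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Hoeffding's lemma gives $\E e^{uZ(S)}\le e^{u^2/8}$ for all $S$ and $u$. Hence $\E e^{4\|Z\|_\infty}\le2e^2k$. Each entry of $\Phi(Z)\Phi(Z)^\top$ is at most $e^{2\|Z\|_\infty}$ in absolute value. Chebyshev's inequality and a union bound over $4k^{2t}$ entries give (i) with probability $0.9$.

If $R=\sqrt m$, then $G(Z(S))=0$ always. Otherwise $R^2=\log(1/\eta)$. Since $t\le R$, we have $(|z|/R)^{2t}\le e^{2|z|}$. Cauchy--Schwarz and Hoeffding's inequality give
\[
 \E\,G(Z(S))\le\big(2e^2\cdot2e^{-2R^2}\big)^{1/2}=2e\eta .
\]
Also $\max_SG(Z(S))\le k^{2t}e^{2\|Z\|_\infty}$, which has second moment $O(k^{4t+1})$. By symmetrization and the maximal inequality for $2^k$ Rademacher sums, the expected largest deviation over $S$ is $O(\sqrt{k^{4t+2}/n})=O(\eta)$. Markov's inequality gives (ii) with probability $0.9$.
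\end{proof}

From now on assume these events and $\|\nu-\mu\|_1\le\varrho$. Together they have probability at least $0.7$. Then $X-Z=\sqrt m(\mu-\nu)$ has $\ell_1$ norm at most one.

\begin{lemma}[Feasibility]\label{lem:feas}
Let $H_j^*=(\mu-\nu)^{\otimes j}$. Then
\begin{equation}\label{eq:conc}
 \Big\|\frac1n\sum_iF(B_i^*)-\Pi_{H^*}[F]\Big\|_{\rm op}\le\frac{\eta k^{-t}}2 .
\end{equation}
Consequently, $H^*$ and the indicator vector of the uncorrupted batches satisfy \eqref{eq:sdp}.
\end{lemma}
\begin{proof}
Expand $\mu^{\otimes m}=(\nu+(\mu-\nu))^{\otimes m}$. Each entry of $F$ is symmetric in the $m$ positions and is a sum of functions of at most $2t$ positions. Since $\mu-\nu$ has total mass zero, terms with more than $2t$ factors $\mu-\nu$ contribute nothing. Thus $\Pi_{H^*}[F]$ is the mean of $F$ on a fresh clean batch.

Each entry of $\Phi(X)$ is a linear combination of entries of $\Phi(Z)$, with absolute coefficients summing to at most $\sum_i\binom ji\,i!/j!\le e$. By Lemma~\ref{lem:good}(i), the matrix in \eqref{eq:conc} has entries at most $e^2\eta k^{-2t}/30\le\eta k^{-2t}/4$ in absolute value. This proves \eqref{eq:conc}. The last claim follows because $F\succeq0$.
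\end{proof}

\subsection{Soundness}
Let $T$ be the Chebyshev polynomial of odd degree $t$, with its sign chosen so that $T'(0)=t$. Define
\[
 P(x)=\Big(1+T\Big(\frac x{20R}\Big)\Big)^2,\qquad \lambda=P'(0)=\frac t{10R}\le\frac1{10}.
\]

\begin{lemma}[Test Polynomial]\label{lem:cheb}
The coefficient of $x^j$ in $1+T(x/(20R))$ is at most $(\lambda/2)^j/j!$ in absolute value. For all real $x$,
\[
 |P^{(j)}(x)|\le\lambda^je^{\lambda|x|},\qquad |P'(x)-\lambda|\le\lambda(e^{\lambda|x|}-1).
\]
If $|x-z|\le1$, then $0\le P(x)\le4+G(z)$.
\end{lemma}
\begin{proof}
The polynomial $T(u)=\sin(t\arcsin u)$ is odd. For odd $j\le t$, its $j$th coefficient has absolute value $t(t^2-1)(t^2-9)\cdots(t^2-(j-2)^2)/j!\le t^j/j!$. This gives the first claim. Squaring shows that the coefficients of $P$ are dominated by those of $e^{\lambda x}$, which gives the derivative bounds.

If $|x|\le20R$, then $P(x)\le4$. Otherwise $|z|>R$, and the bound $|T(u)|\le2^{t-1}|u|^t$ for $|u|\ge1$ gives $P(x)\le(|x|/(10R))^{2t}\le G(z)$.
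\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $(w,H)$ solve \eqref{eq:sdp}. Fix $S\subseteq[k]$ and let $f=P(X(S))$, a function of the batch.

\paragraph{Testing the matrix constraint.}
By Lemma~\ref{lem:cheb}, $f=v^\top Fv$ for a vector $v$ with entries in $[-1,1]$. Thus $\|v\|^2\le2k^t$. Let $w_i'=w_i$ on uncorrupted batches and $w_i'=0$ elsewhere, so that $\sum_i(1-w_i')\le2\eta n$. Since $f\ge0$,
\[
 \Pi_H[f]+2\eta\ \ge\ \frac1n\sum_iw_i'f(B_i^*)
 \ \ge\ \frac1n\sum_if(B_i^*)-8\eta-\frac1n\sum_iG(Z_i(S)).
\]
By \eqref{eq:conc} and Lemma~\ref{lem:good}(ii),
\begin{equation}\label{eq:tested}
 \Pi_{H^*}[f]-\Pi_H[f]\le O(\eta).
\end{equation}

\paragraph{Isolating the linear term.}
Write $H_j(S^j)$ for the mass of $H_j$ on $S^j$. Because $H_j$ sums to zero along each axis, its mass on the tuples that lie in $S$ exactly at the positions in $I\subseteq[j]$ is $(-1)^{j-|I|}H_j(S^j)$. Therefore
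\[
 \Pi_H[f]=\sum_{j=0}^{j_0}\binom mjH_j(S^j)\,d_j,\qquad
 d_j=\E\,(\nabla^jP)\Big(\frac{N_j-m\nu(S)}{\sqrt m}\Big),
\]
where $N_j\sim\Bin(m-j,\nu(S))$ and $\nabla$ is the forward difference with step $1/\sqrt m$.

Put $Y_j=(N_j-\E N_j)/\sqrt m$. By the mean value theorem, the difference inside $d_j$ equals $m^{-j/2}P^{(j)}(x)$ at a point with $|x|\le|Y_j|+j/\sqrt m\le|Y_j|+2$. Jensen's inequality and Hoeffding's lemma give $\E e^{\lambda(|Y_j|+2)}\le(2e^{1/8}e^2)^{1/10}<3/2$. Lemma~\ref{lem:cheb} then yields
\[
 d_1\ge\frac\lambda{2\sqrt m},\qquad |d_j|\le\frac32\Big(\frac\lambda{\sqrt m}\Big)^j .
\]
The terms with $j\ge2$ contribute at most $3\sum_{j\ge2}(\lambda\varrho\sqrt m)^j/j!\le m\varrho^2\le\eta$ in absolute value to the left side of \eqref{eq:tested}. The terms with $j=0$ cancel. Hence
\[
 (\mu-\nu-H_1)(S)\le\frac{O(\eta)}{md_1}=O\Big(\frac{\eta R}{t\sqrt m}\Big).
\]
This holds for every $S$, and $\mu-\nu-H_1$ sums to zero, so it bounds the $\ell_1$ error up to a factor two. Projection costs at most another factor two.
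\end{proof}

\section{A Sharp Statistical Query Lower Bound}\label{sec:sq}
Write $p_\Delta=\Bin(m,\frac12+\Delta)$. The proofs of Theorem~5.1 and Corollary~5.4 in~\cite{KMMMU26} establish the following implication. Let $0<\Delta<1/4$, and suppose that a distribution $\tilde p$ on $\{0,\dots,m\}$ has the same first $t$ moments as $p_0$ and satisfies
\begin{equation}\label{eq:sqcond}
 \|\tilde p-p_\Delta\|_{\rm TV}\le\eta/20,\qquad\chi^2(\tilde p\,\|\,p_0)\le2 .
\end{equation}
Then, for $k\ge k_0(t)$, an SQ estimator with error $\Delta/4$ needs a tolerance below $2k^{-(t+1)/8}$ or $\exp(\Omega(\sqrt k))$ queries. Theorem~\ref{thm:sq} therefore follows from the next lemma.

\begin{lemma}[Sharp Binomial Moment Matching]
For all $t,m\ge1$ and $\eta\le1/4$, such a $\tilde p$ exists with $\Delta=\eta R/(960\,t\sqrt m)$.
\end{lemma}
\begin{proof}
If $t>R$, take $\tilde p=p_0$. Indeed, $\|p_0-p_\Delta\|_{\rm TV}\le\frac12\sqrt{(1+4\Delta^2)^m-1}\le2\Delta\sqrt m\le\eta/20$. Now let $t\le R$, and work on $\{\pm1\}^m$. Set
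\[
 \rho=\frac R{6\sqrt m},\qquad L=\frac\rho{2t}\sum_iz_i,\qquad g_0=L-U,\qquad
 \Omega=\Big\{z:\Big|\sum_iz_i\Big|\le6R\sqrt m\Big\}.
\]
By \eqref{eq:U}, $g_0$ is orthogonal to all polynomials of degree at most $t$. On $\Omega$ we have $|L|\le R^2/2$ and $|U|\le e^{R^2}$. We will cut $g_0$ off outside $\Omega$ and then restore its moments.

Hoeffding's inequality gives $\Pr[\Omega^c]\le2e^{-18R^2}$. Also $\|L\|_{L^4}\le R$ and $\|U\|_{L^4}\le(1+7\rho^2)^{m/4}\le e^{R^2}$. Since $1\le t\le R^2$, H\"older's inequality gives
\[
 \|g_0\one_{\Omega^c}\|_{L^2}\le2e^{R^2}\Pr[\Omega^c]^{1/4}\le e^{-t}/2 .
\]
Every polynomial $f$ of degree at most $t$ satisfies $\|f\|_{L^2}\le e^t\|f\|_{L^1}$~\cite[Theorem~9.22]{OD14}. By Cauchy--Schwarz, $\|f\one_{\Omega^c}\|_{L^1}\le\frac12\|f\|_{L^1}$, and so $\|f\|_{L^2}\le2e^t\|f\one_\Omega\|_{L^1}$. It follows that
\[
 |\E[fg_0\one_{\Omega^c}]|\le\|f\one_\Omega\|_{L^1}.
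\]
By the Hahn--Banach theorem there is $h:\Omega\to[-1,1]$ with $\E[fh\one_\Omega]=\E[fg_0\one_{\Omega^c}]$ for all such $f$.

The function $g=(g_0+h)\one_\Omega$ is orthogonal to all polynomials of degree at most $t$. It satisfies $|g|\le3e^{R^2}\le3/\eta$, and $\|g-L\|_{L^1}\le3$ by Lemma~\ref{lem:mix}. With $\theta=\eta/40$, the function $1+\theta g$ is thus a probability density with chi-square divergence at most one from uniform. Since $\theta L=2\Delta\sum_iz_i$, inequality \eqref{eq:linearize} bounds its $L^1$ distance from $\prod_i(1+2\Delta z_i)$ by $3\theta+4m\Delta^2\le4\theta=\eta/10$. Let $\tilde p$ be the law of the number of positive coordinates under $1+\theta g$. Its first $t$ moments are those of $p_0$, and \eqref{eq:sqcond} follows by data processing.
\end{proof}

\end{document}
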